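\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Multiple Kernel-Based Online Federated Learning: A Counterexample and a Short Proof\\ with a One-Bit Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple kernel-based online federated learning (MK-OFL), $K$ nodes learn a common predictor from a dictionary of $P$ kernels while exchanging one model per round. The main theorem of Chae and Hong asserts that MK-OFL has regret $\Oc(\sqrt{T})$ with high probability on every dataset. We show that this theorem is false as stated. For all $K,P\geq 2$, the vote by which the nodes select a kernel can cause linear regret with probability exponentially close to one. We then replace each vote by a single bit and prove the asserted bound for the repaired algorithm, with the same assumptions, step sizes, comparator and model updates, and with no additional communication. The proof consists of two telescoping sums, one exponential potential and Markov's inequality. It also covers the original algorithm when $K=1$ or $P=1$, which are exactly the cases where the original theorem holds.
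\end{abstract}

\section{Introduction}

Federated learning lets many edge nodes train one model through a server while their data stay where they were collected. When the data arrive as streams, the model must predict as it learns, and its quality is measured by regret. Kernel methods suit this setting, since random features turn a nonlinear predictor into a vector of fixed length \cite{rahimi}. As a good kernel is rarely known beforehand, online multiple kernel learning trains one predictor for each of $P$ kernels and weights them by their past losses \cite{shen}.

Exchanging all $P$ predictors is expensive. In MK-OFL, due to Chae and Hong \cite{chae}, the nodes vote for a kernel in each round and only the model of the selected kernel is averaged. Theorem~1 of \cite{chae} asserts that this gives regret $\Oc(\sqrt{T})$ with high probability, however heterogeneous the data are.

The closest later work is the algorithm eM-KOFL of the same authors \cite{hong}, in which the server also selects one kernel per round. Its regret is reported in \cite{li} to scale as $\sqrt{T\log P}$. We have not checked the proof in \cite{hong} and make no claim about it. Ghari and Shen \cite{ghari} obtain sublinear regret when each node downloads all $P$ models and forms its own mixture. Li et al.\ \cite{li} prove finer high-probability bounds for a different protocol, which samples models separately for each node. Their analysis uses mirror descent, importance weighting and a new Bernstein inequality.

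In this paper, we look for the simplest proof of the guarantee in \cite{chae}. No proof exists for the algorithm as published, so we determine when the guarantee holds and repair the algorithm in the other cases. Our contributions are the following.
\begin{itemize}
\item For all $K,P\geq2$, we give a least-squares problem that satisfies the assumptions of \cite{chae} and on which MK-OFL has linear regret (Theorem~\ref{thm:neg}).

\item We replace the vote of each node by one bit and change nothing in the training or exchange of models. We prove the asserted bound for this algorithm, and for the original one when $K=1$ or $P=1$ (Theorem~\ref{thm:pos} and Corollary~\ref{cor}). Our constant is polynomial in $P$. The theorem in \cite{chae} does not specify this dependence, but its lemmas would have made it logarithmic.

\item The usual route, followed in \cite{chae}, bounds the regret of a mixture by Hoeffding's lemma and passes to the sampled kernel by the Azuma--Hoeffding inequality. We replace both steps by one symmetry identity, which also accommodates delayed and rounded losses. No regret bound or concentration theorem is quoted.
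\end{itemize}

Several ingredients are known. Lemma~\ref{lem:ogd} is the gradient descent argument of Zinkevich \cite{zinkevich}, adapted to averaging as in \cite{chae}. Lemma~\ref{lem:drift} is a drift estimate of the kind used for local SGD \cite{stich}. The potential in Lemma~\ref{lem:sel} is the standard one for exponential weights \cite{cbl}, and Luo and Schapire \cite[Sec.~3.4]{luo} showed that such potentials give high-probability bounds without Azuma's inequality. Running an experts algorithm on approximate counters is studied by Kanade, Liu and Radunovi\'c \cite{kanade}, who also note that a small change in the counters changes the selection probabilities little.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$. The letters $t\in[T]$, $k\in[K]$ and $p\in[P]$ index rounds, nodes and kernels, and sums run over these ranges unless stated otherwise.

\subsection{Overview of kernel-based online learning}

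For a normalized shift-invariant kernel $\kappa_p$, draw $\vv_1,\dots,\vv_D$ independently from its spectral distribution. The random feature map \cite{rahimi} is the unit vector
\begin{equation*}
\zv_p(\xv)=\frac{1}{\sqrt D}\Big[(\sin\vv_i^{\tr}\xv)_{i\in[D]},\,(\cos\vv_i^{\tr}\xv)_{i\in[D]}\Big]^{\tr}.
\end{equation*}
A model $\wv\in\RR^{2D}$ for this kernel predicts $\wv^{\tr}\zv_p(\xv)$.

\subsection{Problem Formulation}

Node $k$ receives the example $(\xv_{k,t},y_{k,t})$ in round $t$. As in \cite{chae}, the examples and feature maps are fixed, and probabilities refer to the random selection of kernels. For a loss function $\Lc$, put
\begin{equation*}
\ell^p_{k,t}(\wv)=\Lc\big(\wv^{\tr}\zv_p(\xv_{k,t}),y_{k,t}\big).
\end{equation*}
In round $t$, all nodes predict with the same kernel $\hat p_t$ and the same model $\hat\wv_t$. With $\Bc=\{\wv:\|\wv\|\leq C\}$, the regret is
\begin{equation}\label{eq:regret}
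\Rc_T=\sum_{t,k}\ell^{\hat p_t}_{k,t}(\hat\wv_t)-\min_{p\in[P]}\min_{\uv\in\Bc}\sum_{t,k}\ell^p_{k,t}(\uv).
\end{equation}

\section{Methods}

We recall MK-OFL and then describe the repair. Both use step sizes $\eta_\ell,\eta_g>0$, and we abbreviate $\eta=K\eta_g$.

\subsection{The Original MK-OFL}

Initially $\tilde\wv^p_{k,1}=\hat\wv_1=\mathbf 0$ and $\hat p_1=\hat p_2=1$. Round $t$ begins with the broadcast of $(\hat p_{t+1},\hat\wv_t)$.

{\em (i) Local model update:} For every $p$, node $k$ computes\footnote{We use \eqref{eq:reset} as it appears in the appendix of \cite{chae}. The main text there interchanges the two cases, and once labels the upload by $\hat p_t$. The proof of Theorem~\ref{thm:neg} applies verbatim to those readings. The printed server weights also have an inconsistent time index, so we follow their verbal description. For $K=2$ both weights are $1/2$ with either index.}
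\begin{align}
\hat\wv^p_{k,t}&=\begin{cases}\hat\wv_t,&p=\hat p_t,\\ \tilde\wv^p_{k,t},&p\neq\hat p_t,\end{cases}\label{eq:reset}\\
\tilde\wv^p_{k,t+1}&=\hat\wv^p_{k,t}-\eta_\ell\nabla\ell^p_{k,t}(\hat\wv^p_{k,t}),\label{eq:ogd}
\end{align}
and records the cumulative loss
\begin{equation*}
S_{k,t}(p)=\sum_{s=1}^{t}\ell^p_{k,s}(\hat\wv^p_{k,s}),
\end{equation*}
which is zero for $t\leq0$. It uploads $\tilde\wv^{\hat p_{t+1}}_{k,t+1}$ and a vote. The vote is drawn from the probability mass function (PMF) on $[P]$ proportional to $\exp(-\eta S_{k,t}(p))$.

{\em (ii) Global model update:} The server sets
\begin{equation}\label{eq:avg}
\hat\wv_{t+1}=\frac1K\sum_k\tilde\wv^{\hat p_{t+1}}_{k,t+1}.
\end{equation}
If kernel $p$ has $n_p$ votes, each of them gets weight proportional to $n_p^{K-1}$, and one vote is drawn. Thus $\hat p_{t+2}=p$ with probability $n_p^K/\sum_i n_i^K$.

\subsection{The Proposed One-Bit MK-OFL}

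A vote tells the server little about how much a node stands to lose. We keep \eqref{eq:reset}--\eqref{eq:avg} and let the nodes report rounded losses instead, with the kernels taking turns.

{\em (i) Local report:} In round $t$, let $p\in[P]$ satisfy $p\equiv t \pmod P$. In place of its vote, node $k$ sends
\begin{equation}\label{eq:bit}
\big\lfloor S_{k,t}(p)/P\big\rfloor-\big\lfloor S_{k,t-P}(p)/P\big\rfloor .
\end{equation}
For losses in $[0,1]$, this number is $0$ or $1$.

{\em (ii) Global selection:} Let $B_t(p)$ be the number of ones received for kernel $p$ up to round $t$. The server draws $\hat p_{t+2}$ from the PMF proportional to $\exp(-\eta_gPB_t(p))$.

\section{Regret Analysis}

We work under the three assumptions of \cite{chae}.

\smallskip
{\bf Assumption 1.} {\it Each $\ell^p_{k,t}$ is convex and takes values in $[0,1]$ on $\Bc$.}\footnote{The bound cannot be meant on all of $\RR^{2D}$, where a bounded convex function is constant.}

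\smallskip
{\bf Assumption 2.} {\it All local models lie in $\Bc$.}

\smallskip
{\bf Assumption 3.} {\it $\|\nabla\ell^p_{k,t}\|\leq L$ on $\Bc$.}
\smallskip

Let $\Fc_t=\sigma(\hat p_1,\dots,\hat p_t)$ and $S_t(p)=\frac1K\sum_kS_{k,t}(p)$. A server that knew every past loss could use the centralized PMF considered in \cite{chae},
\begin{equation*}
\bar q_t(p)\propto\exp(-\eta S_{t-1}(p)).
\end{equation*}
It will be enough to know these losses up to a constant. We say that a selection rule has {\em lag} $\Delta$ if, for $t\geq3$, the PMF of $\hat p_t$ given $\Fc_{t-1}$ is $q_t(p)\propto\exp(-\eta\hat S_t(p))$, where
\begin{equation*}
0\leq S_{t-1}(p)-\hat S_t(p)\leq\Delta\quad\text{for all }p.
\end{equation*}
Comparing numerators and denominators then gives
\begin{equation}\label{eq:dom}
q_t(p)\geq e^{-\eta\Delta}\bar q_t(p)\geq(1-\eta\Delta)\bar q_t(p).
\end{equation}

The one-bit rule has lag $2P$. Indeed, the bits \eqref{eq:bit} telescope to
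\begin{equation*}
\hat S_t(p)=\frac PKB_{t-2}(p)=\frac1K\sum_kP\big\lfloor S_{k,s}(p)/P\big\rfloor,
\end{equation*}
where $s\equiv p\pmod P$ and $t-1-P\leq s\leq t-2$. The rounding loses less than $P$, and the rounds $s+1,\dots,t-1$ add at most $P$.

\subsection{Main results}

\begin{theorem}\label{thm:pos}
Let Assumptions 1--3 hold, and run \eqref{eq:reset}--\eqref{eq:avg} with a selection rule of lag $\Delta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\frac{\Rc_T}{K}\leq{}&\frac{C^2}{2\eta_\ell}+\Big(2P+\frac12\Big)\eta_\ell L^2T\\
&+\frac{\log(P/\delta)}{\eta}+\Big(\Delta+\frac12\Big)\eta T+2.
\end{align*}
In particular, one-bit MK-OFL with $\eta_\ell=\eta_g=\Theta(1/\sqrt T)$ has $\Rc_T\leq\Oc(\sqrt T)$ with probability at least $1-\delta$.
\end{theorem}

\smallskip
If the two step sizes are optimized separately, the bound for the one-bit rule becomes
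\begin{equation*}
\Rc_T\leq K\Big(CL+\sqrt{2\log(P/\delta)}\Big)\sqrt{(4P+1)T}+2K.
\end{equation*}
The next result shows that the original algorithm had to be changed.

\smallskip
\begin{theorem}\label{thm:neg}
Let $K,P\geq2$, $D\geq1$, $T\geq3$, $0<\eta_\ell\leq1/2$ and $\eta_g>0$. There are $P$ kernels and a fixed dataset for which the squared loss satisfies Assumptions 1--3 with $C=1/2$ and $L=2$, and the original MK-OFL has
\begin{equation*}
\Pr(\Rc_T\geq\rho)\geq1-e^{-\rho},\qquad\rho=\frac{T-2}{80P}.
\end{equation*}
\end{theorem}

\smallskip
For $K=1$, the server adopts the only vote, so the original rule has $\hat S_t=S_{t-2}$ and lag $1$. For $P=1$ it has lag $0$. The two theorems therefore settle the original statement.

\smallskip
\begin{corollary}\label{cor}
Fix $K$ and $P$, and let $\eta_\ell=\eta_g=\Theta(1/\sqrt T)$. The original MK-OFL has regret $\Oc(\sqrt T)$ with high probability on every problem satisfying Assumptions 1--3 if and only if $K=1$ or $P=1$.
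\end{corollary}

\smallskip
\begin{remark}
The argument in \cite{chae} fails in the proof of its Lemma~2. A term comparing the voting PMF with $\bar q_t$ is bounded by $\eta_gKT$, but is not divided by $\eta_g$ along with the other terms. After division that bound is $KT$. Separately, the proof of its Lemma~3 treats $\hat\wv^p_{k,t}$ as $\Fc_{t-1}$-measurable, although by \eqref{eq:reset} it depends on $\hat p_t$. Our Lemma~\ref{lem:drift} accounts for this dependence.
\end{remark}

\subsection{Proof of Theorem \ref{thm:pos}}

Define the mean loss of kernel $p$ before and after the replacement \eqref{eq:reset}:
\begin{equation*}
a_t(p)=\frac1K\sum_k\ell^p_{k,t}(\tilde\wv^p_{k,t}),\quad
c_t(p)=\frac1K\sum_k\ell^p_{k,t}(\hat\wv^p_{k,t}).
\end{equation*}
Both lie in $[0,1]$, $a_t$ is $\Fc_{t-1}$-measurable, and $S_t=c_1+\dots+c_t$. The vectors $a_t$ and $c_t$ agree except at $\hat p_t$. Hence, with $\epsilon_t=|c_t(\hat p_t)-a_t(\hat p_t)|$, we have for every $p$
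\begin{equation}\label{eq:r}
r_t(p):=c_t(\hat p_t)-c_t(p)-\epsilon_t\leq a_t(\hat p_t)-a_t(p).
\end{equation}
The following lemmas are proved in the appendices. The first two hold for every sequence of selected kernels.

\smallskip
\begin{lemma}\label{lem:ogd}
For all $p\in[P]$ and $\uv\in\Bc$,
\begin{equation*}
\sum_tc_t(p)\leq\frac1K\sum_{t,k}\ell^p_{k,t}(\uv)+\frac{C^2}{2\eta_\ell}+\frac{\eta_\ell L^2T}{2}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:drift}
$\sum_t\epsilon_t\leq2P\eta_\ell L^2T$.
\end{lemma}

\smallskip
\begin{lemma}\label{lem:sel}
With probability at least $1-\delta$, for all $p\in[P]$,
\begin{equation*}
\sum_tr_t(p)\leq\frac{\log(P/\delta)}{\eta}+\Big(\Delta+\frac12\Big)\eta T+2.
\end{equation*}
\end{lemma}

The total loss of the nodes in round $t$ is
\begin{equation*}
Kc_t(\hat p_t)=K\big(c_t(p)+\epsilon_t+r_t(p)\big).
\end{equation*}
Adding the three lemmas, with $p$ and $\uv$ the minimizers in \eqref{eq:regret}, proves the theorem. \hfill$\blacksquare$

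\subsection{Proof of Theorem \ref{thm:neg}}

We build a problem in which node $K$ needs kernel $1$ and the other nodes are indifferent.

{\em (i) The problem:} On $\RR^P$, take $\kappa_p(\xv,\xv')=\cos(x_p-x'_p)$. Its spectral distribution is uniform on $\pm\ev_p$, where $\ev_p$ is the $p$th coordinate vector. Let $\bv\in\RR^{2D}$ be the unit vector with $D$ zeros followed by $D$ entries $1/\sqrt D$. For every draw of the features, $\bv^{\tr}\zv_p(\xv)=\cos x_p$. If $x_p\in\{0,\pi\}$, then moreover $\zv_p(\xv)=(\cos x_p)\bv$.

Let $\xi_1,\dots,\xi_T$ be independent uniform signs, and set
\begin{align*}
\xv_{k,t}&=\tfrac\pi2(1,\dots,1),&y_{k,t}&=0\quad(k<K),\\
\xv_{K,t}&=\tfrac\pi2(1-\xi_t)\ev_1,&y_{K,t}&=\xi_t/2.
\end{align*}
Thus $\zv_1(\xv_{K,t})=\xi_t\bv$ and $\zv_p(\xv_{K,t})=\bv$ for $p\neq1$. On the ball of radius $1/2$, the loss $(\wv^{\tr}\zv-y)^2$ is convex, is at most $1$, and has gradient of norm at most $2$.

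By induction, every model equals $\theta\bv$ for some $|\theta|\leq1/2$. Indeed, at such a model the nodes $k<K$ have zero loss and zero gradient. A step at node $K$ replaces $\theta$ by $(1-2\eta_\ell)\theta\pm\eta_\ell$, and copying and averaging also preserve the form. So Assumptions 1--3 hold. Kernel $1$ with the model $\bv/2$ has zero loss on every example, so $\Rc_T$ is the total loss of the algorithm.

{\em (ii) One round:} Let $\Gc_t$ be generated by $\xi_1,\dots,\xi_t$ and by the votes and draws that select $\hat p_1,\dots,\hat p_t$. Fix $t\geq3$ and condition on $\Gc_{t-1}$. The nodes $k<K$ have had no loss with any kernel, so their votes for $\hat p_t$ are independent and uniform. Let $N_p$ count their votes for $p$. Whatever the others do, at least one of the $P$ possible votes of node $1$ makes $N_1\neq N_2$. By symmetry, $N_2>N_1$ has probability at least $1/(2P)$. In that event $n_2\geq n_1$ however node $K$ votes, and the server selects kernel $1$ with probability at most $1/2$. Hence $\hat p_t\neq1$ with probability at least $1/(4P)$.

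Write $\hat\wv_t=\theta_t\bv$, and call round $t$ {\em bad} if $\hat p_t\neq1$ and $\theta_t\xi_t\leq0$. This event belongs to $\Gc_t$. The sign $\xi_t$ is independent of $(\Gc_{t-1},\hat p_t,\theta_t)$, so the event has conditional probability at least $1/(8P)$. In a bad round, node $K$ loses $(\theta_t-\xi_t/2)^2\geq1/4$.

{\em (iii) All rounds:} Let $Z$ count the bad rounds $t\geq3$. Conditioning successively and using $1-e^{-1}\geq1/2$, we get
\begin{equation*}
\EE e^{-Z}\leq\Big(1-\frac{1}{16P}\Big)^{T-2}\leq e^{-5\rho}.
\end{equation*}
Since $\Rc_T\geq Z/4$, Markov's inequality gives
\begin{equation*}
\Pr(\Rc_T<\rho)\leq e^{4\rho}\,\EE e^{-Z}\leq e^{-\rho}.
\end{equation*}
This probability is an average over sign sequences, so the same bound holds for at least one fixed sequence. \hfill$\blacksquare$

\section{Conclusion}

The regret guarantee of MK-OFL fails as soon as there are two nodes and two kernels. Sending one bit of loss information in place of each vote restores it, and the proof needs only that the server know the cumulative losses up to a constant. With tuned step sizes, our bound grows as $\sqrt{P\log P}$ in the size of the dictionary. We leave open whether $\sqrt{\log P}$ is attainable with a common predictor and messages of the same size.

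\appendices

\section{Proof of Lemma \ref{lem:ogd}}

Let $\Phi_t=\frac1K\sum_k\|\tilde\wv^p_{k,t}-\uv\|^2$. Step \eqref{eq:reset} either leaves the $K$ models of kernel $p$ alone or replaces them by their mean. Hence $\frac1K\sum_k\|\hat\wv^p_{k,t}-\uv\|^2\leq\Phi_t$ by convexity of the squared norm. Expand $\Phi_{t+1}$ using \eqref{eq:ogd}, and apply $\nabla\ell(\wv)^{\tr}(\wv-\uv)\geq\ell(\wv)-\ell(\uv)$ to each loss. This gives
\begin{equation*}
\Phi_{t+1}\leq\Phi_t-2\eta_\ell\Big(c_t(p)-\frac1K\sum_k\ell^p_{k,t}(\uv)\Big)+\eta_\ell^2L^2.
\end{equation*}
Sum over $t$, and use $\Phi_1\leq C^2$ and $\Phi_{T+1}\geq0$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:drift}}

Let $p=\hat p_t$, and let $\tau$ be the last round before $t$ in which $p$ was used, or $\tau=1$ if there is none. The models $\hat\wv^p_{k,\tau}$ all equal one point, and each $\tilde\wv^p_{k,t}$ is $t-\tau$ gradient steps from it. So these models and their mean $\hat\wv_t$ lie within $\eta_\ell L(t-\tau)$ of that point. Assumption~3 gives $\epsilon_t\leq2\eta_\ell L^2(t-\tau)$. For each of the $P$ kernels, the gaps $t-\tau$ sum to at most $T$. \hfill$\blacksquare$

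\section{Proof of Lemma \ref{lem:sel}}

Consider the potential
\begin{equation*}
M_t=\sum_p\exp\Big(\eta\sum_{s\leq t}r_s(p)\Big),\qquad M_0=P.
\end{equation*}
The $p$th term of $M_{t-1}$ depends on $p$ only through the factor $e^{-\eta S_{t-1}(p)}$, so it equals $M_{t-1}\bar q_t(p)$. By \eqref{eq:r}, $M_t\leq M_{t-1}f_t(\hat p_t)$, where
\begin{equation*}
f_t(i)=\sum_p\bar q_t(p)\,e^{\eta(a_t(i)-a_t(p))}\leq e^\eta
\end{equation*}
is $\Fc_{t-1}$-measurable. Exchanging $i$ and $p$ and averaging the two expressions gives
\begin{align*}
\sum_i\bar q_t(i)f_t(i)&=\sum_{i,p}\bar q_t(i)\bar q_t(p)\cosh\big(\eta(a_t(i)-a_t(p))\big)\\
&\leq\cosh\eta.
\end{align*}
For $t\geq3$, apply \eqref{eq:dom} to the nonnegative function $e^\eta-f_t$:
\begin{align*}
e^\eta-\EE[f_t(\hat p_t)\mid\Fc_{t-1}]&\geq e^{-\eta\Delta}(e^\eta-\cosh\eta)\\
&\geq(1-\eta\Delta)\sinh\eta.
\end{align*}
Since $\sinh\eta\leq\eta\cosh\eta$ and $\cosh\eta\leq e^{\eta^2/2}$, it follows that
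\begin{equation*}
\EE[f_t(\hat p_t)\mid\Fc_{t-1}]\leq\cosh\eta+\eta\Delta\sinh\eta\leq e^{(\Delta+1/2)\eta^2}.
\end{equation*}
Using $f_t\leq e^\eta$ for $t=1,2$, we obtain
\begin{equation*}
\EE M_T\leq P\exp\big(2\eta+(\Delta+\tfrac12)\eta^2T\big).
\end{equation*}
By Markov's inequality, $M_T\leq\EE M_T/\delta$ with probability at least $1-\delta$. Every term of $M_T$ then obeys the same bound. Take logarithms and divide by $\eta$. \hfill$\blacksquare$

\smallskip
\begin{remark}
The same computation gives a $\sqrt{\log(1/\delta)}$ dependence, as in Lemma~3 of \cite{chae}, without tuning $\eta$ to $\delta$. For $\lambda\geq\eta$, Jensen's inequality gives $f_t(i)^{\lambda/\eta}\leq\sum_p\bar q_t(p)e^{\lambda(a_t(i)-a_t(p))}$. For $t\geq3$, the conditional mean of this sum at $i=\hat p_t$ is at most $\cosh\lambda+\eta\Delta\sinh\lambda\leq e^{\lambda^2/2+\lambda\eta\Delta}$. Apply Markov's inequality to $M_T^{\lambda/\eta}$ with $\lambda=\eta+\sqrt{2\log(1/\delta)/T}$. In Lemma~\ref{lem:sel} and Theorem~\ref{thm:pos}, this replaces $\eta^{-1}\log(P/\delta)$ by $\eta^{-1}\log P+\sqrt{2T\log(1/\delta)}$.
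\end{remark}

\end{document}
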